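\documentclass[letterpaper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\ST}{\mathcal{S}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\rn}{\mathbb{R}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}

\title{Identifiability in inverse reinforcement learning\\ without dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning asks which rewards can explain an agent's behavior. For entropy-regularized agents, \citet{cao} showed that each positive policy and each prescribed value function arise together from exactly one reward, and deduced that two sufficiently different environments determine the reward up to a constant. We give a short proof of both results, starting from the definition of the discounted value. It uses a geometric series, the inequality $\log x\le x-1$, and a comparison with one explicit policy. It needs neither the dynamic programming principle, the soft Bellman equation, nor a fixed point theorem. The soft Bellman equation and the softmax form of the optimal policy come out as consequences.
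\end{abstract}

\section{Introduction}

In inverse reinforcement learning, we watch an agent act optimally and try to recover what she is optimizing. It has long been understood that the answer is not unique, both in machine learning \citep{ng99,ng00} and in the econometrics of dynamic discrete choice \citep{magnac}. The ambiguity matters, because rewards which explain the same behavior in one environment may predict different behavior in another.

The main theorem of \citet[Theorem 1]{cao} describes this ambiguity exactly for entropy-regularized agents: the policy leaves the value function completely free, and the two together determine the reward. Their proof starts from the soft Bellman equation. It can be cut to a substitution by quoting that this equation has a unique solution, which gives the optimal value and the unique optimal policy. However, that statement already contains the theorem, so the work has merely moved into the citation.

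In this paper, we prove the theorem directly. Given any reward and any candidate value function, we solve the claimed formula for the policy. This gives positive weights $q$ on the actions, whose total mass $Z$ need not be one. We leave these weights unnormalized. A single inequality, with its equality case, then gives both directions. If $Z=1$, it shows that $q$ is the only optimal policy. Conversely, if some policy attains the candidate value then $Z\ge1$, and if the policy $q/Z$ does no better then $Z=1$.

The identification of the reward from two environments \citep[Theorem 2]{cao} follows by subtraction, and the same proof characterizes time-dependent rewards over finite horizons. These statements are known; our contribution is the proof, which is compared with earlier ones in the appendix. We do not revisit the further results of \citet{cao} on restricted classes of rewards.

\section{Background on regularized decision problems}

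\paragraph{The environment.}
Fix finite sets $\ST$ of states and $\AC$ of actions, transition probabilities $\TT(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. A reward is a function $f:\ST\times\AC\to\rn$. A policy $\pi$ assigns a probability distribution $\pi(\cdot|s)$ on $\AC$ to each state. For $v:\ST\to\rn$ we write
\[
\TT v(s,a)=\sum_{s'\in\ST}\TT(s'|s,a)v(s'),\qquad \TT_\pi(s,s')=\sum_{a\in\AC}\pi(a|s)\TT(s'|s,a),
\]
so that $\TT_\pi$ is the transition matrix of the state under $\pi$. Equalities and inequalities between functions are meant to hold at every point.

\paragraph{The regularized value.}
Fix $\lambda>0$. Including the entropy bonus, the expected reward which $\pi$ earns in one step is
\[
r_\pi(s)=\sum_{a\in\AC}\pi(a|s)\big(f(s,a)-\lambda\log\pi(a|s)\big).
\]
Here and below, terms with $\pi(a|s)=0$ are zero. The value of $\pi$ is $V^\pi(s)=\mathbb{E}^\pi_s\big[\sum_{t\ge0}\gamma^t r_\pi(S_t)\big]$, that is,
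\begin{equation}\label{eq:value}
V^\pi=\sum_{t\ge0}(\gamma\TT_\pi)^t r_\pi=(I-\gamma\TT_\pi)^{-1}r_\pi .
\end{equation}
The geometric series converges because $\TT_\pi$ is stochastic and $\gamma<1$. A policy $\bar\pi$ is \emph{optimal, with value $v$}, if $V^\pi\le V^{\bar\pi}=v$ for every policy $\pi$. This is the setting of \citet{cao}. We assume nothing about it beyond these definitions.

\section{Analysis of the inverse problem}

We now regard $\TT$, $\gamma$, $\lambda$ and an optimal policy as known, and ask what can be said about $f$.

\paragraph{Further literature.}
Equation \eqref{eq:reward} below is the one-step consistency equation of \citet{nachum}, solved for the reward. They relate it to optimality through a contraction argument. \citet[Lemmas 1 and 2]{jeon} obtain its sufficiency by noting that the reward $\lambda\log\bar\pi$ turns the control problem into the minimization of a divergence from $\bar\pi$, and then applying the potential shaping of \citet{ng99}. More recent treatments, which start from the soft Bellman equation, include \citet{laan}, \citet[Proposition 3.1]{belomestny} and \citet[Theorem 3.2]{kang}. \citet{sk23} use convex analysis of occupancy measures, and \citet[Appendix B]{sk26} treat Borel spaces.

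The ingredients of our proof are classical. Identity \eqref{eq:identity} is the telescoping behind potential shaping and the performance difference lemma of \citet{kakade}; see \citet{odonoghue} for a regularized version. Inequality \eqref{eq:gibbs} is Gibbs' inequality for unnormalized weights. The comparison policy $q/Z$ is one step of the soft policy improvement of \citet[Appendix A.1]{haarnoja}, which is the earlier argument closest to our proof of necessity.

\subsection{Rewards consistent with one policy}

Our first theorem is Theorem 1 of \citet{cao}. We state it as an equivalence, so that positivity of an optimal policy is part of the conclusion.

\begin{thm}\label{thm:one}
Let $\bar\pi$ be a policy and let $v:\ST\to\rn$ be arbitrary. A reward $f$ makes $\bar\pi$ optimal, with value $v$, if and only if $\bar\pi>0$ and
\begin{equation}\label{eq:reward}
f(s,a)=\lambda\log\bar\pi(a|s)-\gamma\TT v(s,a)+v(s)\qquad\text{for all }s\in\ST,\ a\in\AC .
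\end{equation}
In this case, no other policy is optimal. In particular, each positive $\bar\pi$ and each $v$ are the optimal policy and value function of exactly one reward.
\end{thm}

\begin{proof}
Take any reward $f$ and, for each policy $\pi$, set
\[
q(a|s)=\exp\frac{f(s,a)+\gamma\TT v(s,a)-v(s)}{\lambda},\qquad
d_\pi(s)=\lambda\sum_{a}\pi(a|s)\log\frac{q(a|s)}{\pi(a|s)},
\]
and $Z(s)=\sum_a q(a|s)$. The condition in the theorem says precisely that $\bar\pi=q$.

Expanding the logarithm gives $d_\pi=r_\pi-(I-\gamma\TT_\pi)v$. Hence, by \eqref{eq:value},
\begin{equation}\label{eq:identity}
V^\pi-v=(I-\gamma\TT_\pi)^{-1}d_\pi=d_\pi+\gamma\TT_\pi d_\pi+\gamma^2\TT_\pi^2d_\pi+\cdots .
\end{equation}
In particular, $V^\pi=v$ if and only if $d_\pi=0$. Next, as $\log x<x-1$ for $x\ne1$, each term of $d_\pi$ satisfies $\pi\log(q/\pi)\le q-\pi$, with equality only where $\pi=q$ (where $\pi=0$, this reads $0<q$). Summing over actions,
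\begin{equation}\label{eq:gibbs}
d_\pi\le\lambda(Z-1),\qquad\text{with equality at every state if and only if }\pi=q .
\end{equation}

\begin{description}
\item[Sufficiency.] Suppose $\bar\pi=q$, so that $Z=1$. By \eqref{eq:gibbs}, every policy has $d_\pi\le0$, and $d_\pi=0$ exactly when $\pi=\bar\pi$. By \eqref{eq:identity}, every policy has $V^\pi\le v$, and $V^\pi=v$ exactly when $\pi=\bar\pi$.

\item[Necessity.] Suppose $\bar\pi$ is optimal, with value $v$. Then $d_{\bar\pi}=0$, so $Z\ge1$ by \eqref{eq:gibbs}. The policy $\pi=q/Z$ therefore has $d_\pi=\lambda\log Z\ge0$, and \eqref{eq:identity} and optimality give
\begin{equation}\label{eq:squeeze}
0\le\lambda\log Z\le V^{q/Z}-v\le0 .
\end{equation}
Thus $Z=1$. Now $\bar\pi$ gives equality in \eqref{eq:gibbs}, so $\bar\pi=q$.\qedhere
\end{description}
\end{proof}

The following two remarks are not needed for any of our theorems.

\begin{rmk}
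The equation $Z=1$ is the soft Bellman equation, and $\bar\pi=q$ is the softmax formula. The proof also shows that every reward has an optimal policy. By continuity and compactness, some policy $\bar\pi$ maximizes $\sum_sV^\pi(s)$. With $v=V^{\bar\pi}$, the first two inequalities of \eqref{eq:squeeze} hold as before, and the third holds after summing over states. Again $Z=1$ and $\bar\pi=q$, so $\bar\pi$ is optimal by sufficiency. Hence \eqref{eq:reward} is a bijection from pairs $(\bar\pi,v)$ with $\bar\pi>0$ onto the set of all rewards.
\end{rmk}

\begin{rmk}
The softmax formula requires $\lambda>0$. For $\lambda=0$ and a given $\bar\pi>0$, the characterization \eqref{eq:reward} still holds, although all policies are then optimal. Indeed, put $D=f+\gamma\TT v-v$, so that \eqref{eq:identity} holds with $d_\pi=\sum_a\pi D$. If $D=0$, every policy has value $v$. Conversely, if $\bar\pi$ is optimal with value $v$, then $\sum_a\bar\pi D=0$. A policy which maximizes $D$ in each state thus has $0\le\max_aD\le V^\pi-v\le0$. So $D$ is nonpositive with zero mean under $\bar\pi>0$, and hence $D=0$.
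\end{rmk}

\subsection{Rewards consistent with two policies}

By Theorem \ref{thm:one}, one policy leaves $|\ST|$ degrees of freedom in the reward. A second policy removes all but one of them, under the following condition of \citet[Definition 1]{cao}.

\begin{defn}
Two environments $(\TT,\gamma)$ and $(\tilde\TT,\tilde\gamma)$ on the same $\ST$ and $\AC$ are \emph{value-distinguishing} if, whenever $w,\tilde w:\ST\to\rn$ satisfy $w-\gamma\TT w=\tilde w-\tilde\gamma\tilde\TT\tilde w$ on $\ST\times\AC$, either $w$ or $\tilde w$ is constant.
\end{defn}

\begin{thm}\label{thm:two}
Let a policy be given in each of two value-distinguishing environments. The set of rewards for which both policies are optimal is either empty or of the form $\{f+c:c\in\rn\}$.
\end{thm}

\begin{proof}
Let $f$ and $f'$ be two such rewards. Let $w$ be the optimal value of $f$ minus that of $f'$ in the first environment, and define $\tilde w$ likewise in the second. On subtracting the instances of \eqref{eq:reward} for $f$ and $f'$, the policies cancel, leaving
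\[
f-f'=w-\gamma\TT w=\tilde w-\tilde\gamma\tilde\TT\tilde w .
\]
Either $w$ or $\tilde w$ is constant, and therefore so is $f-f'$. Conversely, by \eqref{eq:value}, adding a constant to the reward shifts the values of all policies in a given environment equally, and so preserves optimality.
\end{proof}

\begin{rmk}
\citet[Theorem 3]{rolland} express the value-distinguishing property as a rank condition, and show that it is also necessary for identification up to a constant.
\end{rmk}

\section{Finite horizons}

The proof of Theorem \ref{thm:one} used only two properties of the matrices $\gamma\TT_\pi$: their entries are nonnegative, and their geometric series converge. It therefore also gives the description of time-dependent rewards in \citet[Section 4]{cao}.

Fix a horizon $T$, a terminal reward $g:\ST\to\rn$ and $\gamma\in[0,1]$, and allow rewards and policies to depend on $t\in\{0,\dots,T-1\}$. Call a policy optimal if it maximizes the remaining regularized value from every time and state.

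\begin{coro}
Let $v_0,\dots,v_{T-1}:\ST\to\rn$ be arbitrary, and put $v_T=g$. A reward $f$ makes $(\bar\pi_t)_{t<T}$ optimal, with values $(v_t)_{t<T}$, if and only if every $\bar\pi_t$ is positive and
\[
f(t,s,a)=\lambda\log\bar\pi_t(a|s)-\gamma\TT v_{t+1}(s,a)+v_t(s)\qquad\text{for all }t<T,\ s\in\ST,\ a\in\AC .
\]
\end{coro}

\begin{proof}
Take the pairs $(t,s)$ with $t<T$ as states. For $t<T-1$, action $a$ leads from $(t,s)$ to $(t+1,s')$ with probability $\TT(s'|s,a)$. At $t=T-1$, set all transition probabilities to zero and add $\gamma\TT g$ to the reward. The transition matrix of each policy is now nonnegative and nilpotent. Hence \eqref{eq:value} holds with a finite sum, and the proof of Theorem \ref{thm:one} applies unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Belomestny et~al.(2025)]{belomestny}
D.~Belomestny, A.~Naumov, A.~Rubtsov, and S.~Samsonov.
Statistical analysis of inverse entropy-regularized reinforcement learning.
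arXiv:2512.06956, 2025.

\bibitem[Cao et~al.(2021)]{cao}
H.~Cao, S.~N. Cohen, and {\L}.~Szpruch.
Identifiability in inverse reinforcement learning.
\emph{Advances in Neural Information Processing Systems}, 34, 2021. arXiv:2106.03498.

\bibitem[Haarnoja et~al.(2017)]{haarnoja}
T.~Haarnoja, H.~Tang, P.~Abbeel, and S.~Levine.
Reinforcement learning with deep energy-based policies.
In \emph{International Conference on Machine Learning}, 2017. arXiv:1702.08165.

\bibitem[Jeon et~al.(2020)]{jeon}
W.~Jeon, C.-Y. Su, P.~Barde, T.~Doan, D.~Nowrouzezahrai, and J.~Pineau.
Regularized inverse reinforcement learning.
arXiv:2010.03691, 2020.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kang(2026)]{kang}
E.~H. Kang.
A lecture note on offline RL and IRL, Part II: Foundations of inverse reinforcement learning and dynamic discrete choice models.
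arXiv:2605.30843, 2026.

\bibitem[Kerimkulov et~al.(2023)]{kerimkulov}
B.~Kerimkulov, J.-M. Leahy, D.~\v{S}i\v{s}ka, {\L}.~Szpruch, and Y.~Zhang.
A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces.
arXiv:2310.02951, 2023.

\bibitem[Magnac and Thesmar(2002)]{magnac}
T.~Magnac and D.~Thesmar.
Identifying dynamic discrete decision processes.
\emph{Econometrica}, 70(2):801--816, 2002.

\bibitem[Nachum et~al.(2017)]{nachum}
O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans.
Bridging the gap between value and policy based reinforcement learning.
\emph{Advances in Neural Information Processing Systems}, 30, 2017. arXiv:1702.08892.

\bibitem[Ng et~al.(1999)]{ng99}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping.
In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Ng and Russell(2000)]{ng00}
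A.~Y. Ng and S.~Russell.
Algorithms for inverse reinforcement learning.
In \emph{International Conference on Machine Learning}, 2000.

\bibitem[O'Donoghue(2022)]{odonoghue}
B.~O'Donoghue.
On the connection between Bregman divergence and value in regularized Markov decision processes.
arXiv:2210.12160, 2022.

\bibitem[Rolland et~al.(2022)]{rolland}
P.~Rolland, L.~Viano, N.~Sch\"urhoff, B.~Nikolov, and V.~Cevher.
Identifiability and generalizability from multiple experts in inverse reinforcement learning.
\emph{Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2209.10974.

\bibitem[Schlaginhaufen and Kamgarpour(2023)]{sk23}
A.~Schlaginhaufen and M.~Kamgarpour.
Identifiability and generalizability in constrained inverse reinforcement learning.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2306.00629.

\bibitem[Schlaginhaufen and Kamgarpour(2026)]{sk26}
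A.~Schlaginhaufen and M.~Kamgarpour.
Fast rates for inverse reinforcement learning.
arXiv:2605.14599, 2026.

\bibitem[van~der Laan et~al.(2025)]{laan}
L.~van~der Laan, N.~Kallus, and A.~Bibaut.
Inverse reinforcement learning with just classification and a few regressions.
arXiv:2509.21172, 2025.

\end{thebibliography}

\appendix
\section*{Appendix: A comparison with earlier proofs}

We compare proofs of the whole of Theorem \ref{thm:one}, counting the results on optimal control which they quote.

\paragraph{The original proof.}
\citet{cao} cite the dynamic programming principle and the Gibbs variational formula to obtain the soft Bellman equation and the softmax policy. They then show that the optimal value equals $v$ by applying Jensen's inequality twice, at the states where the difference is smallest and largest. Uniqueness of the reward is read from the softmax formula. Our proof uses neither cited result and has no argument at extremal states.

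\paragraph{The fixed point proof.}
The shortest earlier argument known to us uses the operator
\[
Bv(s)=\lambda\log\sum_a\exp\frac{f(s,a)+\gamma\TT v(s,a)}{\lambda}=v(s)+\lambda\log Z(s).
\]
One quotes that $B$ has a unique fixed point, that this is the optimal value, and that the associated $q$ is the unique optimal policy. Since $Bv=v$ says just that $q$ is a policy, the quoted result is Theorem \ref{thm:one} together with the existence of an optimal policy. Its usual proof, as in \citet[Appendix C]{nachum} or \citet[Theorem B.1]{kerimkulov}, has four steps:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item solve the one-step maximization over distributions on $\AC$;
\item show that the nonlinear operator $B$ is a contraction;
\item apply Banach's fixed point theorem;
\item verify that the fixed point and its softmax policy solve the infinite-horizon problem.
\end{enumerate}
In our proof, (i) is reduced to the termwise inequality \eqref{eq:gibbs}, and (iv) to the linear identity \eqref{eq:identity}. Steps (ii) and (iii) are removed. Their role is taken by the single line \eqref{eq:squeeze}, which uses only \eqref{eq:identity} and \eqref{eq:gibbs} again.

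\paragraph{Shaping and policy improvement.}
A proof can also be assembled from three separate results. The divergence lemma and the shaping lemma of \citet{jeon} give sufficiency; they prove the second using the regularized Bellman operator, and do not prove necessity. The policy improvement theorem of \citet{haarnoja}, with an analysis of when the improvement is strict, gives necessity. Our proof draws on the same ideas, but needs none of the three as a separate step. Because $v$ is arbitrary, \eqref{eq:identity} covers both shaping and improvement. Because $q$ is unnormalized, the equality case of \eqref{eq:gibbs} gives uniqueness of the optimal policy, its positivity, and uniqueness of the reward at once.

\end{document}
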